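\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lammax}{\lambda_{\max}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Minimax-Optimal Direct Fidelity Estimation\\from Randomized Single-Qubit Measurements}
\author{Claude}
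\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized single-qubit measurements allow the fidelity with any $n$-qubit pure target to be estimated after the data are taken, but the best known worst-case cost is about $d^{0.9675}/\varepsilon^2$ copies, where $d=2^n$. We show that the optimal cost is $\Theta((3/2)^n\varepsilon^{-2}\log(1/\delta))$ at error $\varepsilon$ and failure probability $\delta$, so the correct power of $d$ is $0.5849\ldots$. Specifically, we give a closed-form unbiased estimator that uses six fixed bases per qubit and has variance at most $(3/2)^n\tr(O^2)$ for every observable $O$ and every state. No separable measurement chosen independently of $O$ improves this variance bound, even by a constant factor. The post-processing matters: on the same data, classical shadows have worst-case fidelity variance $\Theta((13/8)^n)$. For the three Pauli bases, the worst-case cost of fidelity estimation lies between orders $(3/2)^n$ and $(13/8)^n$ even with target-aware design, and the minimax rate for general observables is exactly $(1+1/\sqrt2)^n$.
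\end{abstract}

\section{Introduction}
How many copies of an $n$-qubit state are needed to estimate its fidelity with an arbitrary pure target, if each qubit is measured separately? Direct fidelity estimation uses $O(d/\varepsilon^2)$ copies, where $d=2^n$ \cite{flammia,dasilva}. The original analysis of classical shadows gives the same bound for random Pauli bases, with the advantage that the target may be chosen after the experiment \cite{hkp}. Acharya, Dharmavarapu, Liu, and Yu recently obtained the first sublinear bound in this model \cite{acharya}. Using hypercontractivity, they proved that the Pauli shadow estimator has variance $o(d^{0.9675})$ for every target. To our knowledge this is the best previous bound, and the optimal exponent was unknown.

A different approach is to improve the estimator. Local measurement families are overcomplete, so they admit many unbiased estimators \cite{dariano,innocenti}, and numerical optimization among them can reduce the variance considerably \cite{malmi,fischer,melegari}. Cha and Lee \cite{chalee} expressed the worst-case variance of a local Pauli design through its second-moment operator and showed that the best design solves a semidefinite program (SDP); see also the related optimization in \cite{caprotti}. Their SDP has order $6^n$ variables and was solved for $n\le6$. Their work leaves open how large its value can be, and it asks for cheaper formulations.

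We start from the second-moment operator of \cite{chalee} and control it one qubit at a time. On each qubit, the unknown state enters through a single cross term, which couples the identity component of the observable to its traceless components. With six bases, overcompleteness is sufficient to cancel that term exactly, without increasing the worst case of the remaining terms. The cancelling weights depend on the target and on the outcomes already processed. They have a closed form, and the resulting worst-case variance is optimal.

All our guarantees are uniform over targets and states. Much less is needed for Haar-typical targets at constant accuracy \cite{hps,cls,caobai}. Non-tolerant certification of any target is also cheap if the bases may depend on the target and on earlier outcomes \cite{gho}. The latter paper proves a $d^{\Omega(1)}$ lower bound for non-adaptive single-qubit measurements.

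We prove four results. First, six bases per qubit give variance at most $(3/2)^n\tr(O^2)$ for every observable and state (Theorem~\ref{thm:main}). Second, this is optimal among all separable measurements fixed in advance, which determines the copy complexity of that model up to a constant factor (Theorem~\ref{thm:lower}). Third, classical shadows have worst-case fidelity variance $\Theta((13/8)^n)$, so the exact exponent for the estimator studied in \cite{acharya} is $0.7004\ldots$ (Theorem~\ref{thm:shadow} and Example~\ref{ex:cat}). Fourth, we determine the largest value of the SDP of \cite{chalee} over observables of unit Frobenius norm, and bound it from both sides over pure targets (Theorem~\ref{thm:frob} and Corollary~\ref{cor:sdp}). The bounds for pure targets with Pauli bases alone do not match.

\section{Local measurements and recursive estimators}
Let $\sigma_0=I$, let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices, and put $P_a=(I+a\cdot\sigma)/2$ for a unit vector $a\in\R^3$. We write $\|O\|_2^2=\tr(O^\dagger O)$. A pure target corresponds to $O=|\psi\rangle\langle\psi|$, which has $\|O\|_2=1$.

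Consider a positive operator-valued measure (POVM) $\{E_x\}$, whose label $x$ includes any random setting. A real function $g$ is unbiased for $O$ on all states exactly when $\sum_xg(x)E_x=O$. In that case
\begin{equation}
\Var_\rho(g)=\tr(\rho\M_g)-\tr(\rho O)^2,\quad
\M_g=\sum_xg(x)^2E_x .
\label{eq:var}
\end{equation}
As in \cite{chalee}, $\Gamma^\star(O)$ denotes the infimum of $\sup_\rho\Var_\rho(g)$ over all sampling laws on the $3^n$ local Pauli settings and all unbiased $g$.

An \emph{axis set} is a finite set $\A=-\A$ of unit vectors with $\E_a[aa^{\mathsf T}]=I_3/3$, where $\E_a$ is the uniform average over $\A$. Each qubit is measured along an independent, uniformly random axis $\{\pm a\}$, and the observed direction is recorded. The effects are
\[
E_a=\frac{I+a\cdot\sigma}{|\A|},\qquad
E_\ba=E_{a_1}\otimes\cdots\otimes E_{a_n}.
\]
We use the axis sets
\[
\A_3=\{\pm e_i\},\qquad
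\A_6=\{(\pm e_i\pm e_j)/\sqrt2:\ i<j\}.
\]
The first gives the three Pauli bases. The second gives the eigenbases of the six operators $(\sigma_i\pm\sigma_j)/\sqrt2$.

Every operator on $n\ge1$ qubits has four \emph{slices} $O_\mu=\frac12\tr_1[(\sigma_\mu\otimes I)O]$ on the last $n-1$ qubits. They satisfy
\begin{equation}
O=\sum_{\mu=0}^3\sigma_\mu\otimes O_\mu,\qquad
\|O\|_2^2=2\sum_{\mu=0}^3\|O_\mu\|_2^2 .
\label{eq:slices}
\end{equation}
A \emph{weight} is a function $w:\A\to\R$ with $w(-a)=w(a)$ and $\E_aw=1$. It may take negative values. It specifies how the identity slice is shared among the bases.

\begin{observation}
\label{obs:step}
Let $O$ be Hermitian and let $w$ be a weight. Define $G=\E_a[w(a)aa^{\mathsf T}]$, $v=(\tr(O_0O_i))_{i=1}^3$, and
\begin{equation}
O^a=w(a)O_0+3\sum_{i=1}^3(a\cdot e_i)O_i .
\label{eq:update}
\end{equation}
Then $\sum_aE_a\otimes O^a=O$, and
\begin{align}
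\sum_a\|O^a\|_2^2E_a
={}&\Bigl(\E_a[w^2]\,\|O_0\|_2^2+3\sum_{i=1}^3\|O_i\|_2^2\Bigr)I\notag\\
&+6\,(Gv)\cdot\sigma .
\label{eq:step}
\end{align}
\end{observation}

\begin{proof}
Odd functions of $a$ have mean zero. Hence
\[
\E_a[(I+a\cdot\sigma)\otimes O^a]=I\otimes O_0+\sum_i\sigma_i\otimes O_i=O .
\]
Next,
\[
\|O^a\|_2^2=w(a)^2\|O_0\|_2^2+9\Bigl\|\sum_i(a\cdot e_i)O_i\Bigr\|_2^2+6w(a)\,a\cdot v .
\]
Multiply by $I+a\cdot\sigma$ and average. The first two terms are even and give the multiple of $I$ in Eq.~\eqref{eq:step}. The last term is odd and gives $6(Gv)\cdot\sigma$.
\end{proof}

Suppose that a rule assigns a weight to each Hermitian operator on one or more qubits. It defines an estimator by
\begin{equation}
g_O(a_1,\ldots,a_n)=g_{O^{a_1}}(a_2,\ldots,a_n),
\label{eq:rec}
\end{equation}
with $g_O=O$ when $n=0$ and $O$ is a number. The weight used on one qubit can depend on the outcomes of the preceding qubits. This dependence occurs only in the classical processing.

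\begin{proposition}[One qubit controls all qubits]
\label{prop:rec}
Suppose that the rule satisfies $\sum_a\|O^a\|_2^2E_a\preceq\kappa\|O\|_2^2I$ for every Hermitian $O$. Then $g_O$ is unbiased for $O$, and
\[
\M_{g_O}\preceq\kappa^n\|O\|_2^2I .
\]
\end{proposition}

\begin{proof}
Both claims hold for $n=0$. By induction and Observation~\ref{obs:step}, $\sum_\ba g_O(\ba)E_\ba=\sum_aE_a\otimes O^a=O$. Since $E_a\succeq0$, induction also gives
\begin{align*}
\M_{g_O}&=\sum_aE_a\otimes\M_{g_{O^a}}\\
&\preceq\kappa^{n-1}\sum_a\|O^a\|_2^2E_a\otimes I
\preceq\kappa^n\|O\|_2^2I .\qedhere
\end{align*}
\end{proof}

The constant weight $w=1$ produces the classical-shadow estimator of \cite{hkp},
\begin{equation}
c_O(\ba)=\tr\Bigl[O\bigotimes_{k=1}^n(3P_{a_k}-I)\Bigr].
\label{eq:canonical}
\end{equation}
For this weight, the last term of Eq.~\eqref{eq:step} is $2v\cdot\sigma$. A state polarized along $v$ can exploit it on every qubit, and the losses multiply.

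\section{From state-dependent moments to a closed-form design}
To remove the state dependence from Eq.~\eqref{eq:step}, we need $Gv=0$. The traceless slices already carry the coefficient $3$, so we can afford any weight with $\E_a[w^2]\le3$. Six bases meet both requirements for every $v$.

\begin{fact}
\label{fact:weight}
Let $u\in\R^3$ be a unit vector. For $\{i,j,k\}=\{1,2,3\}$, $s\in\{\pm1\}$, and $a=\pm(e_i+se_j)/\sqrt2$, set
\begin{equation}
w_u(a)=3\,(u_k^2-s\,u_iu_j).
\label{eq:weight}
\end{equation}
Then $w_u$ is a weight on $\A_6$, and
\[
G=\tfrac12(I_3-uu^{\mathsf T}),\qquad \E_a[w_u^2]\le3 .
\]
\end{fact}

\begin{proof}
The function is even, so we average over the six axes. Four axes have a nonzero $i$th coordinate, and two have nonzero $i$th and $j$th coordinates. Therefore
\begin{align*}
G_{ii}&=\tfrac16\cdot\tfrac12\,(6u_k^2+6u_j^2)=\tfrac12(1-u_i^2),\\
G_{ij}&=\tfrac16\sum_{s=\pm1}\tfrac s2\cdot3(u_k^2-su_iu_j)=-\tfrac12u_iu_j .
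\end{align*}
In particular, $\E_aw_u=\tr G=1$. Finally,
\[
\E_a[w_u^2]=3\Bigl(\sum_ku_k^4+\sum_{i<j}u_i^2u_j^2\Bigr)\le3|u|^4=3 .\qedhere
\]
\end{proof}

\begin{algorithm}
\caption{One shot of the six-basis estimator}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE One copy of $\rho$; a Hermitian $O$, needed only after measurement
\STATE Measure each qubit along an independent uniform axis of $\A_6$, obtaining $a_1,\ldots,a_n$.
\STATE $B\leftarrow O$.
\FOR{$k=1$ to $n$}
\STATE Form the slices $B_\mu$ and the vector $v=(\tr(B_0B_i))_{i=1}^3$.
\STATE Set $u=v/|v|$, or $u=e_3$ if $v=0$.
\STATE $B\leftarrow w_u(a_k)B_0+3\sum_i(a_k\cdot e_i)B_i$.
\ENDFOR
\STATE Return the number $B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Closed-form design]
\label{thm:main}
For every Hermitian $O$ on $n$ qubits, the output $g_O$ of Algorithm~\ref{alg:main} is unbiased, and every state $\rho$ satisfies
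\begin{equation}
\Var_\rho(g_O)\le\E_\rho[g_O^2]\le(3/2)^n\|O\|_2^2 .
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
The algorithm evaluates Eq.~\eqref{eq:rec} with the weight $w_u$, where $v$ is a multiple of $u$. Fact~\ref{fact:weight} gives $Gv=0$. By Eqs.~\eqref{eq:step} and \eqref{eq:slices},
\[
\sum_a\|O^a\|_2^2E_a\preceq3\sum_{\mu=0}^3\|O_\mu\|_2^2\,I=\tfrac32\|O\|_2^2I .
\]
Apply Proposition~\ref{prop:rec} with $\kappa=3/2$.
\end{proof}

\begin{corollary}[Copy complexity]
\label{cor:upper}
Let $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. One data set of
\[
O\bigl((3/2)^n\varepsilon^{-2}\log(L/\delta)\bigr)
\]
shots estimates the fidelities with any $L$ fixed pure targets to error $\varepsilon$, with total failure probability at most $\delta$.
\end{corollary}

\begin{proof}
Use the median of $K=\lceil8\ln(L/\delta)\rceil$ means, each over $\lceil4(3/2)^n/\varepsilon^2\rceil$ shots. By Chebyshev's inequality, a mean has error above $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-K/8}\le\delta/L$. Sum over the targets.
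\end{proof}

Theorem~\ref{thm:main} also gives a sublinear bound for gates, for which the worst-case bound in \cite{flammia} is of order $d^2$.

\begin{corollary}[Gate fidelity]
\label{cor:gate}
The entanglement fidelity between an unknown channel $\mathcal E$ and any target unitary $U$ has an unbiased estimator with variance at most $(15/8)^n\le d^{0.907}$. Each shot uses one product input, one call to $\mathcal E$, and single-qubit measurements, all independent of $U$.
\end{corollary}

\begin{proof}
Draw $\bs\in\A_3^n$ uniformly and prepare $P_\bs=\bigotimes_kP_{s_k}$. Apply Algorithm~\ref{alg:main} to $\mathcal E(P_\bs)$ with
\[
O_\bs=d^{-1}U\Bigl[\bigotimes_k(3P_{s_k}-I)\Bigr]U^\dagger,\qquad\|O_\bs\|_2^2=(5/4)^n .
\]
Since $\E_s[(3P_s-I)\otimes P_s]=\frac14\sum_\mu\sigma_\mu\otimes\sigma_\mu$, the mean is $d^{-3}\sum_W\tr[UWU^\dagger\mathcal E(W)]$, where $W$ ranges over Pauli strings. This is the entanglement fidelity. The second moment is at most $(3/2)^n(5/4)^n$.
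\end{proof}

\begin{remark}[Other local ensembles]
Theorem~\ref{thm:main} also holds for Haar-random local bases and for the six icosahedral axes. Both satisfy $\E_a[(a\cdot u)^3a]=u/5$. The weight $w_u(a)=(9-15(a\cdot u)^2)/4$ then has $Gu=0$ and $\E_a[w_u^2]=9/4$, and the proof is unchanged apart from replacing sums by integrals.
\end{remark}

\begin{remark}[Classical cost]
For a dense $O$, one shot takes $O(4^n)$ arithmetic operations. If $O$ is a matrix product operator of bond dimension $\chi$, every intermediate $B$ consists of the remaining tensors and a boundary vector of length $\chi$. The inner products in line 4 use $\chi\times\chi$ Gram matrices, which one sweep computes in time $O(n\chi^3)$. Each shot then takes $O(n\chi^2)$ operations.
\end{remark}

\section{Matching lower bounds}
Call a POVM \emph{separable} if each effect is a nonnegative combination of projectors onto product vectors. This covers arbitrary single-qubit POVMs, correlated random settings, and classical feed-forward within a copy. Call it \emph{Pauli-separable} if those vectors can be taken to be products of Pauli eigenstates.

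A protocol with $N$ copies is \emph{oblivious} if it measures each copy with a separable POVM, and these POVMs depend only on a random seed independent of the target. Its final answer may be any function of the target, the seed, and all outcomes. Corollary~\ref{cor:upper}, the Pauli protocol of \cite{hkp}, and the protocol of \cite{acharya} are oblivious. We write POVMs with discrete outcomes; continuous outcomes only replace sums by integrals.

We use the standard Cram\'er--Rao and two-point methods \cite{tsybakov}. For Hermitian $H$, define
\[
J(H|\rho)=\sum_x\frac{\tr(E_xH)^2}{\tr(E_x\rho)},\qquad J(H)=J(H|I/d).
\]
Zero effects are omitted, and all remaining denominators below are positive.

\begin{observation}
\label{obs:cr}
If $g$ is unbiased for $O$, then $\tr(HO)^2\le\E_\rho[g^2]\,J(H|\rho)$. If $\tr H=0$, then $\E_\rho[g^2]$ can be replaced by $\Var_\rho(g)$. Moreover, each separable POVM determines a probability law $\pi$ on its product unit vectors such that, for all $H$,
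\begin{equation}
J(H)\le d^2\,\E_{\varphi\sim\pi}\langle\varphi|H|\varphi\rangle^2 .
\label{eq:sep}
\end{equation}
\end{observation}

\begin{proof}
Apply Cauchy--Schwarz to $\tr(HO)=\sum_xg(x)\tr(E_xH)$. If $\tr H=0$, subtracting a constant from $g$ does not change this sum. For the last claim, write $E_x=\sum_kc_{xk}|\varphi_{xk}\rangle\langle\varphi_{xk}|$. Cauchy--Schwarz gives
\[
\frac{\tr(E_xH)^2}{\tr E_x}\le\sum_kc_{xk}\langle\varphi_{xk}|H|\varphi_{xk}\rangle^2 .
\]
Since $\sum_{x,k}c_{xk}=d$, take $\pi(x,k)=c_{xk}/d$.
\end{proof}

The hard targets are locally rotated GHZ states. For a product unitary $U$, put
\begin{align*}
C_U&=U\bigl(|0^n\rangle\langle1^n|+|1^n\rangle\langle0^n|\bigr)U^\dagger,\\
\Pi_U&=C_U^2,\qquad O_U=\tfrac12(\Pi_U+C_U).
\end{align*}
Then $O_U$ is a rank-one projector, $\tr C_U=0$, $\|C_U\|_2^2=2$, and $\tr(C_UO_U)=1$. Let $\tau=(1,1,1)/\sqrt3$, and let $V$ be a product unitary that maps $|0\rangle\langle0|$ to $P_\tau$ on every qubit.

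\begin{proposition}[GHZ coherence is hard to see]
\label{prop:ghz}
If the factors of $U$ are independent and Haar-random, every fixed separable POVM satisfies $\E_UJ(C_U)\le2(2/3)^n$. Every Pauli-separable POVM satisfies $J(C_V)\le4(2/3)^n$.
\end{proposition}

\begin{proof}
Write $U^\dagger|\varphi\rangle=\bigotimes_k(\alpha_k|0\rangle+\beta_k|1\rangle)$. Then
\[
\langle\varphi|C_U|\varphi\rangle=2\re\prod_k\bar\alpha_k\beta_k .
\]
For Haar-random factors, $|\alpha_k|^2$ is uniform on $[0,1]$, so $\E|\alpha_k\beta_k|^2=1/6$. The phase of the product is uniform and independent of its modulus. Hence $\E_U\langle\varphi|C_U|\varphi\rangle^2=2\cdot6^{-n}$.

For $U=V$ and a product of Pauli eigenstates, $|\alpha_k|^2=(1\pm1/\sqrt3)/2$. Thus $|\alpha_k\beta_k|^2=1/6$ and $\langle\varphi|C_V|\varphi\rangle^2\le4\cdot6^{-n}$. Both claims follow from Eq.~\eqref{eq:sep}.
\end{proof}

\begin{theorem}[Optimality]
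\label{thm:lower}
Let $0<\varepsilon,\delta\le1/8$.

(a) For every separable POVM there is a Hermitian $O\ne0$ whose unbiased estimators all satisfy $\Var_{I/d}(g)\ge(3/2)^n\|O\|_2^2$. There is also a pure target whose unbiased estimators all satisfy $\Var_{I/d}(g)\ge\frac12(3/2)^n$.

(b) An oblivious protocol that has error at most $\varepsilon$ with probability at least $1-\delta$, for every pure target and every state, needs
\begin{equation}
N\ge\frac{(3/2)^n}{64\,\varepsilon^2}\ln\frac1{4\delta}.
\label{eq:lower}
\end{equation}
Consequently, the copy complexity of oblivious fidelity estimation is $\Theta((3/2)^n\varepsilon^{-2}\log(1/\delta))$.

(c) For the single known target $O_V$, Eq.~\eqref{eq:lower} holds with $128$ in place of $64$ for all protocols that use Pauli-separable POVMs, even when these are chosen adaptively.
\end{theorem}

\begin{proof}
For (a), choose $U$ with $J(C_U)\le2(2/3)^n$. Apply Observation~\ref{obs:cr} with $H=C_U$, first to $O=C_U$ and then to $O=O_U$.

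For (b) and (c), consider
\[
\rho_\pm=\frac I{2d}+\frac{\Pi_U}4\pm2\varepsilon C_U .
\]
These are states with $\rho_\pm\succeq I/(2d)$, and their fidelities with $O_U$ differ by $4\varepsilon$. A valid estimator therefore distinguishes them with both error probabilities at most $\delta$. Let $D_U$ be the relative entropy between the two laws of the complete record, including the seed. The Bretagnolle--Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-D_U}$ \cite[Ch.~2]{tsybakov}. Hence $D_U\ge\ln(1/(4\delta))$.

Relative entropy is at most the $\chi^2$ divergence. For one copy and any POVM, it is therefore at most
\[
J(4\varepsilon C_U|\rho_-)\le32\,\varepsilon^2J(C_U).
\]
In (b), the POVMs do not depend on $U$, and the outcomes are independent given the seed. Summing over copies and averaging over the seed and $U$ gives $\E_UD_U\le64N\varepsilon^2(2/3)^n$. This proves Eq.~\eqref{eq:lower}, and Corollary~\ref{cor:upper} supplies the matching upper bound.

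In (c), Proposition~\ref{prop:ghz} applies to the POVM chosen after every possible history. The chain rule gives $D_V\le128N\varepsilon^2(2/3)^n$.
\end{proof}

Part (a) shows that Eq.~\eqref{eq:main} is exact, including its constant. For general observables, the exponential rate remains optimal even if the measurement is designed for the observable. The proof uses a standard net argument for random tensors, of the kind used in \cite{aubrun}.

\begin{proposition}[Observable-aware measurements]
\label{prop:aware}
There is a Hermitian $O\ne0$ such that every separable POVM and every unbiased $g$ satisfy
\[
\Var_{I/d}(g)\ge\frac{(3/2)^n}{32\,n\ln(5n)}\,\|O\|_2^2 .
\]
\end{proposition}

\begin{proof}
Let $O$ be the sum of the $3^n$ Pauli strings without identity factors, with independent uniform signs. Then $\tr O=0$ and $\|O\|_2^2=6^n$. Its expectation in a product state is a multilinear form $F(a_1,\ldots,a_n)$ in the Bloch vectors. For fixed unit vectors, $F$ is a random sign sum whose squared coefficients add to one, so $\Pr(|F|\ge t)\le2e^{-t^2/2}$.

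The unit sphere has a $1/(2n)$-net with at most $(5n)^3$ points. Since $2(5n)^{3n}(5n)^{-4n}<1$, some choice of signs has $F^2\le8n\ln(5n)$ on the product of these nets. Replacing the arguments by net points one at a time changes $F$ by at most $\frac12\max|F|$ in total. Thus $\max F^2\le32n\ln(5n)$. Observation~\ref{obs:cr} with $H=O$ gives $\Var_{I/d}(g)\ge6^{2n}/(4^n\max F^2)$, as required.
\end{proof}

\section{Exact rates for classical shadows and Pauli bases}
Theorem~\ref{thm:main} changes both the usual bases and the usual post-processing. We now show that each change has an exponential effect. For general observables, three bases cannot reach the rate $3/2$, even after the SDP of \cite{chalee} is solved exactly.

\begin{theorem}[Pauli minimax rate for general observables]
\label{thm:frob}
Let $\kappa=1+1/\sqrt2$. Then
\[
\kappa^n-1\le\sup_{O=O^\dagger,\ \|O\|_2=1}\Gamma^\star(O)\le\kappa^n .
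\]
The classical-shadow estimator achieves the upper bound.
\end{theorem}

\begin{proof}
Take $w=1$ in Observation~\ref{obs:step}, and put $s=\|O_0\|_2$ and $t^2=\sum_{i\ge1}\|O_i\|_2^2$. Since $|v|\le st$, the largest eigenvalue in Eq.~\eqref{eq:step} is at most
\[
s^2+2st+3t^2\le(2+\sqrt2)(s^2+t^2)=\kappa\|O\|_2^2 .
\]
Proposition~\ref{prop:rec} gives the upper bound.

For the lower bound, let $\beta=1+\sqrt2$ and $B=I+\beta\,\tau\cdot\sigma$. Then $\|B\|_2^2=8\kappa$. In each Pauli basis,
\begin{align*}
\sum_\pm\frac{\tr(BP_{\pm e_i})^2}{\tr(P_\tau P_{\pm e_i})}
&=\sum_\pm\frac{2(1\pm\beta/\sqrt3)^2}{1\pm1/\sqrt3}\\
&=6+2(\beta^2-2\beta)=8 .
\end{align*}
Take $O=B^{\otimes n}$ and $\rho=P_\tau^{\otimes n}$. Every setting, and hence every sampling law, has $J(O|\rho)=8^n$. Observation~\ref{obs:cr} gives $\E_\rho[g^2]\ge\|O\|_2^4/8^n=\kappa^n\|O\|_2^2$. Subtract $\tr(\rho O)^2\le\|O\|_2^2$ and normalize.
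\end{proof}

For pure targets, classical shadows do better than $\kappa^n$. Proposition~\ref{prop:rec} cannot detect this, because the update $O\mapsto O^a$ does not preserve rank. We instead dominate the second moment by a sum in which only rank-one operators occur. This is in the spirit of multiplicativity proofs for entanglement-breaking channels \cite{king}.

Extend Eq.~\eqref{eq:canonical} linearly to non-Hermitian operators, and write $\Sh(O)=\sum_\ba|c_O(\ba)|^2E_\ba$. For Hermitian $O$, $\lammax(\Sh(O))$ is the squared shadow norm of \cite{hkp}.

\begin{theorem}[Sharp shadow norm for pure targets]
\label{thm:shadow}
For every axis set and every $O=|\psi\rangle\langle\phi|$ on $n$ qubits,
\begin{equation}
\Sh(O)\preceq(13/8)^n\|O\|_2^2I .
\label{eq:shadow}
\end{equation}
\end{theorem}

\begin{proof}
The case $n=0$ is trivial. Assume the claim for $n-1$ qubits and put $K=(13/8)^{n-1}$. Fix a state $\rho$. It suffices to bound $\tr(\rho\Sh(O))$.

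For an outcome $\ba'$ on the last $n-1$ qubits, let $f_\mu=c_{O_\mu}(\ba')$ and $f=(f_1,f_2,f_3)$. Then $c_O(a,\ba')=f_0+3a\cdot f$. Averaging as in Observation~\ref{obs:step} gives $\Sh(O)=\sum_{\ba'}T(\ba')\otimes E_{\ba'}$, where
\begin{equation}
T=\Bigl(|f_0|^2+3\sum_{k=1}^3|f_k|^2\Bigr)I+2\sum_{k=1}^3\re(\bar f_0f_k)\sigma_k .
\label{eq:T}
\end{equation}
This expression is unchanged when the $\sigma_k$ and the slices $O_k$ are rotated together. We may therefore choose coordinates on the first qubit so that
\begin{equation}
\tr[\rho(\sigma_1\otimes I)]=\tr[\rho(\sigma_2\otimes I)]=0 .
\label{eq:axes}
\end{equation}

We claim that
\begin{align}
T\preceq{}&\sum_{k=1}^2\sum_\pm|f_0\pm f_k|^2\,\frac{I\pm\sigma_k}2\notag\\
&+\bigl(|f_0|^2+2|f_1|^2+2|f_2|^2+\tfrac72|f_3|^2\bigr)I .
\label{eq:dom}
\end{align}
Indeed, the right side minus $T$ equals
\[
\bigl(2|f_0|^2+\tfrac12|f_3|^2\bigr)I-2\re(\bar f_0f_3)\sigma_3 ,
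\]
whose eigenvalues are $\frac12|2f_0\mp f_3|^2$. Tensoring Eq.~\eqref{eq:dom} with $E_{\ba'}$ and summing yields
\begin{align}
\Sh(O)\preceq{}&\sum_{k=1}^2\sum_\pm\frac{I\pm\sigma_k}2\otimes\Sh(O_0\pm O_k)+I\otimes R,\label{eq:dom2}\\
R={}&\Sh(O_0)+2\Sh(O_1)+2\Sh(O_2)+\tfrac72\Sh(O_3).\notag
\end{align}

The matrices $I\pm\sigma_k$ and $\sigma_k\pm\ii\sigma_l$, for distinct $k,l\ge1$, have rank one. Also,
\[
\tr_1[(|x\rangle\langle y|\otimes I)O]=(\langle y|\otimes I)\,O\,(|x\rangle\otimes I)
\]
has rank at most one. The induction hypothesis therefore applies to $O_0\pm O_k$ and to $O_k\pm\ii O_l$. Averaging the two signs and using the parallelogram identity gives, for all distinct $\mu,\nu\in\{0,1,2,3\}$,
\begin{equation}
\Sh(O_\mu)+\Sh(O_\nu)\preceq K(m_\mu+m_\nu)I,
\label{eq:pair}
\end{equation}
where $m_\mu=\|O_\mu\|_2^2$. Add Eq.~\eqref{eq:pair} for the pairs $(0,3)$, $(1,3)$, $(2,3)$, and $(1,2)$, with coefficients $1$, $5/4$, $5/4$, and $3/4$. The result is
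\[
R\preceq K\bigl(m_0+2m_1+2m_2+\tfrac72m_3\bigr)I .
\]
By induction and Eq.~\eqref{eq:axes}, the double sum in Eq.~\eqref{eq:dom2} has expectation in $\rho$ at most
\[
K\sum_{k=1}^2\sum_\pm\tfrac12\|O_0\pm O_k\|_2^2=K(2m_0+m_1+m_2).
\]
Together with Eq.~\eqref{eq:slices}, these bounds give
\begin{equation}
\tr(\rho\Sh(O))\le K\bigl(\tfrac32\|O\|_2^2+\tfrac12m_3\bigr).
\label{eq:last}
\end{equation}

Finally, write $|\psi\rangle=\sum_b|b\rangle|\psi_b\rangle$ and $|\phi\rangle=\sum_b|b\rangle|\phi_b\rangle$ in the eigenbasis of $\sigma_3$. Then $2O_3=|\psi_0\rangle\langle\phi_0|-|\psi_1\rangle\langle\phi_1|$, so
\[
2\|O_3\|_2\le\sum_b\|\psi_b\|\,\|\phi_b\|\le\|\psi\|\,\|\phi\|=\|O\|_2 .
\]
Thus $m_3\le\|O\|_2^2/4$, and Eq.~\eqref{eq:last} is at most $\frac{13}8K\|O\|_2^2$.
\end{proof}

A superposition of two product states attains this rate.

\begin{example}
\label{ex:cat}
Let $|x_\pm\rangle=(\sqrt3|0\rangle\pm|1\rangle)/2$, and let $O$ be the projector onto $|x_+\rangle^{\otimes n}+|x_-\rangle^{\otimes n}$. For every axis set and $\rho=|0^n\rangle\langle0^n|$,
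\[
\Var_\rho(c_O)=\bigl(\tfrac12+o(1)\bigr)(13/8)^n .
\]
\end{example}

\begin{proof}
For one-qubit operators $A,B$ and the state $|0\rangle$,
\[
\E[c_Ac_B]=A_0B_0+3\sum_{k=1}^3A_kB_k+A_0B_3+A_3B_0 .
\]
The slices of $A=|x_+\rangle\langle x_-|$ are $(1/4,0,-\ii\sqrt3/4,1/2)$. Hence $\E|c_A|^2=13/8$ and $\E c_A^2=1/2$. Each projector $Q_\pm=|x_\pm\rangle\langle x_\pm|$ has $\E c_{Q_\pm}^2=5/4$. Now
\[
O=\frac{A^{\otimes n}+(A^\dagger)^{\otimes n}+Q_+^{\otimes n}+Q_-^{\otimes n}}{2+2^{1-n}},
\]
and the outcomes on different qubits are independent. The estimator of $A^{\otimes n}+(A^\dagger)^{\otimes n}$ has second moment $2(13/8)^n+2^{1-n}$. The estimators of the other two terms each have $L^2$ norm $(5/4)^{n/2}$. The triangle inequality and $0\le\tr(\rho O)\le1$ finish the proof.
\end{proof}

On identical six-basis data, the worst-case fidelity variance of Algorithm~\ref{alg:main} is therefore smaller than that of classical shadows by a factor of order $(13/12)^n$. For the Pauli design problem of \cite{chalee}, we obtain the following bounds.

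\begin{corollary}[Worst pure target for the Pauli SDP]
\label{cor:sdp}
For every $n\ge1$,
\[
\tfrac14(3/2)^n\le\sup_{\|\psi\|=1}\Gamma^\star(|\psi\rangle\langle\psi|)\le(13/8)^n .
\]
Random Pauli bases estimate the fidelity with any pure target from $O((13/8)^n\varepsilon^{-2}\log(1/\delta))$ copies.
\end{corollary}

\begin{proof}
The lower bound follows from Observation~\ref{obs:cr} and Proposition~\ref{prop:ghz}, with $O=O_V$ and $H=C_V$. The upper bound is Theorem~\ref{thm:shadow} for $\A_3$. The copy bound follows as in Corollary~\ref{cor:upper}.
\end{proof}

Table~\ref{tab:rates} collects the rates.

\begin{table}[h]
\caption{Base $c$ of the worst-case variance $c^n$. The last column covers all Hermitian $O$ with $\|O\|_2=1$. Entries given as a single value have matching upper and lower bounds.}
\label{tab:rates}
\centering
\footnotesize
\begin{tabular}{lcc}
\toprule
Method & Pure targets & Observables\\
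\midrule
Shadows, bound of \cite{hkp} & $\le2$ & $\le2$\\
Shadows, bound of \cite{acharya} & $\le1.956$ & --\\
\midrule
Shadows, exact & $13/8$ & $1+1/\sqrt2$\\
Optimal Pauli design & $[3/2,\,13/8]$ & $1+1/\sqrt2$\\
Algorithm~\ref{alg:main} & $3/2$ & $3/2$\\
Best fixed separable POVM & $3/2$ & $3/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
When single-qubit measurements are fixed before the target is known, fidelity estimation takes $\Theta((3/2)^n\varepsilon^{-2}\log(1/\delta))$ copies. Six bases per qubit and a closed-form recursion attain this rate, without any offline optimization. The recursion uses overcompleteness to cancel, on each qubit, the term through which the unknown state increases the second moment. Classical shadows retain that term and have the strictly larger rate $13/8$.

Two questions remain open here. We have not determined the optimal rate for pure targets with only the three Pauli bases, which lies between $3/2$ and $13/8$. We have also not determined the optimal rate for pure targets when arbitrary local bases may be selected with knowledge of the target. Theorem~\ref{thm:lower} does not cover that model, and Proposition~\ref{prop:aware} settles it only for general observables.

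\end{document}
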